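# The price of greedy search in Gaussian vector quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical vector quantizers avoid exhaustive search by making a sequence of greedy decisions, each among at most $M$ candidates. Venkataramanan, Sarkar and Tatikonda (2014) showed that one such scheme compresses a Gaussian source to within $O(\log\log M/\log M)$ of Shannon's rate $R(D)$, and asked for faster convergence. We determine the best that any scheme of this type can do. Optimized over the dimension, the codebooks and the decoder, the rate is $R(D)\big(1+(\tfrac12+o(1))\log\log M/\log M\big)$. We also find the order of the gap uniformly in $M$ and $D$; at high resolution it saturates at $(\log\log M)^2/\log M$. The converse adapts a conditioning argument of Basu Roy Chowdhury and Weiner (2026) for autoencoders. We close with some open questions.

## 1 Introduction

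Shannon's optimal quantizers require a search through exponentially many codewords. Practical ones break the search into small nearest-neighbor decisions that are never revisited. This is the design of *tree-structured* quantizers (Buzo et al., 1980) and of greedy *residual* quantizers (Juang and Gray, 1982), which now serve as the bottleneck of neural codecs (Zeghidour et al., 2022). The resulting loss has long been studied through experiments and high-resolution approximations; see Gray and Neuhoff (1998). For a Gaussian source it vanishes when each stage has exponentially many candidates (Equitz and Cover, 1991). With $M$ candidates per stage, the sparse regression encoder of Venkataramanan et al. (2014) comes within order $\log\log M/\log M$ of the optimum. No and Weissman (2016) obtain the same gap by another construction, and Reeves and Venkataramanan (2026) give finite-length bounds for a wider family of regression codes. Venkataramanan et al. ask for the redundancy of their encoder, and for feasible encoders that converge faster. These works concern particular codebooks. The converse bounds known to us for arbitrary codebooks, such as the $(\log n)/2n$ redundancy in dimension $n$ (Zhang et al., 1997; Yang and Zhang, 1999), vanish as $n\to\infty$ with $M$ fixed. They leave open whether better codebooks or a better decoder could improve greedy search.

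We show that they cannot, and we identify the exact leading term of the gap. Our starting point is the bound of Basu Roy Chowdhury and Weiner (2026, Theorem 3.2) on what can be recovered from a linear bottleneck. They replace the decoder by a conditional mean, observe that strong log-concavity survives the conditioning, and control the variation of that mean by the Poincaré and Brascamp–Lieb inequalities. Nearest-neighbor decisions have convex cells, so they too preserve strong log-concavity, and the same strategy applies at every node of a search tree. We run it along the stochastic localization process of Eldan (2013). The main new step shows that, in a nearly optimal tree, almost every decision fixes one further direction of the input far more precisely than the distortion requires.

## 2 Model and results

We consider the following class of quantizers.

- The input is $X\sim N(0,I_n)$, with law $\gamma$.
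- An *$M$-ary tree* is a finite rooted tree in which each node $v$ carries a convex set $C_v\subseteq\mathbb R^n$ of positive measure. The root carries $\mathbb R^n$. Each internal node has $M_v\in\{2,\dots,M\}$ children, whose sets partition $C_v$ up to null sets.
- The encoder outputs the leaf $T$ whose set contains $X$. It spends $\log M_v$ nats at each internal node that it visits, so the *rate* is
$$\mathsf R=\frac1n\sum_{v\text{ internal}}\gamma(C_v)\log M_v .$$
- The decoder is arbitrary, so the *distortion* is $\frac1n\mathbb E\|X-\mathbb E[X\mid T]\|^2$.

Let $R_M(D)$ be the infimum of the rate over all dimensions $n$ and all $M$-ary trees of distortion at most $D$. Throughout, we write
$$R=R(D)=\tfrac12\log(1/D),\qquad m=\log M,\qquad \ell=\log(1+m).$$

**Remark 2.1.** Choosing the nearest of $M$ vectors to the current residual, or the one most correlated with it, produces convex cells. The model therefore covers tree-structured quantizers, greedy residual quantizers and the encoder of Venkataramanan et al. (2014). Each codebook may depend on all earlier decisions. Running trees on disjoint blocks of coordinates shows that $R_M$ is convex on $(0,1]$. By Jensen's inequality, our lower bounds thus also hold for random codebooks.

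Two baselines are useful. The entropy of each decision is at most $\log M_v$, so Shannon's converse gives $n\mathsf R\geq H(T)\geq nR$. Without convexity of the cells this would be tight, since the index of any codeword can be read one bit at a time. In the other direction, the sign of one coordinate has rate $\log2$ and distortion $1-2/\pi$. Since $R_M(1)=0$, convexity of $R_M$ gives
$$R_M(D)\leq\tfrac{\pi\log 2}{2}(1-D)\qquad\text{for }D\geq1-2/\pi.\tag{1}$$
Our main result measures the distance from Shannon's bound.

**Theorem 2.2.**

1. *For each fixed $D\in(0,1)$, as $M\to\infty$,*
$$R_M(D)=R(D)\left(1+\Big(\frac12+o(1)\Big)\frac{\log\log M}{\log M}\right).$$
2. *There are absolute constants $c,C>0$ such that, for all $M\geq2$ and $D\in(0,1)$,*
$$c\,\frac{\ell}{m}\min(R,\ell)\;\leq\;R_M(D)-R(D)\;\leq\;C\,\frac{\ell}{m}\min(R,\ell).$$

**Remark 2.3.** At fixed distortion, the least $M$ that permits a gap $\eta\to0$ satisfies $\log M\sim\frac{R}{2\eta}\log\frac1\eta$. In particular, no tree whose branching is polynomial in $n$ improves on the order $\log\log n/\log n$ obtained by Venkataramanan et al. This answers their question about faster convergence negatively for greedy search. It says nothing about encoders that revisit their decisions.

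*Proof of Theorem 2.2.* Combine Theorems 3.1, 3.2, 4.3 and 4.4 with the last paragraph of Section 3. ∎

**Remark 2.4.** Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants unless we say otherwise. We write $\|\cdot\|_F$ for the Frobenius norm and $\phi$ for the standard normal density.

## 3 Upper bounds

The constructions use classical ingredients. As in Gupta et al. (2008), we work in a dimension small enough for one exhaustive search.

### 3.1 The $O(R\ell/m)$ bound

**Theorem 3.1.** *For large $M$ and $R\leq3\log m$, we have $R_M(D)-R\lesssim R\ell/m$. For fixed $D$, we have $R_M(D)-R\leq(\frac12+o(1))R\ell/m$.*

*Proof.* We quantize direction and length separately, following Sakrison (1968). Suppose first that $R\geq1/m$, and set
$$n=\lfloor(m-2\log m)/R\rfloor,\qquad N=\lceil\sqrt{2\pi en}\;e^{nR}\rceil .$$
For large $M$ we have $3\leq n\leq m^2$ and $2N\leq M$. Given unit vectors $c_1,\dots,c_N$, let the root select the vector among $\pm c_i$ that is most correlated with $X$. Put $\xi=\max_i|\langle X,c_i\rangle|$.

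Draw the $c_i$ independently and uniformly, and let $\theta_i$ be the angle between $c_i$ and $X$. A spherical cap has at least the area of its base, so
$$\mathbb P(\sin^{n-1}\theta_i\leq u)\geq u/\sqrt{2\pi n},\qquad 0\leq u\leq1 .$$
Hence $\mathbb E\min_i\sin^{n-1}\theta_i\leq\sqrt{2\pi n}/N$. By Jensen's inequality, some choice of the $c_i$ satisfies
$$\mathbb E(\|X\|^2-\xi^2)\leq n\big(\sqrt{2\pi n}/N\big)^{2/(n-1)}\leq ne^{-1/(n-1)}D\leq(n-1)D .$$

Since $\xi$ is a $1$-Lipschitz function of $X$, its fourth central moment is $O(1)$. A grid with spacing $\sqrt D$ and $O(1/D)$ points around $\mathbb E\xi$ therefore quantizes $\xi$ with mean squared error at most $D$. On each child of the root $\xi$ is linear, so binary search in this grid has convex cells. It costs $O(1+R)$ nats. The total error is at most $nD$, and thus
$$R_M(D)\leq R+\frac{\frac12\log n+O(1+R)}{n}.$$
As $n=(1-o(1))m/R$, both claims follow when $R\geq1/m$.

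If $R<1/m$, convexity between $D_1=e^{-2/m}$ and $1$ gives
$$R_M(D)\leq\frac{1-D}{1-D_1}R_M(D_1)\leq\frac{Rm}{1-1/m}\cdot\frac{1+O(\ell/m)}{m}=R\,(1+O(\ell/m)).\qquad∎$$

### 3.2 The high-resolution $O(\ell^2/m)$ bound

**Theorem 3.2.** *For large $M$ and $R\geq3\log m$, we have $R_M(D)-R\lesssim\ell^2/m$.*

*Proof.* Fix $\delta\in(0,1]$. Split the line recursively at conditional Gaussian medians, stopping when an interval has length at most $\delta$. Reaching the final interval $J=J(x)$ that contains $x$ costs $\log(1/\gamma(J))$ nats.

Within distance $\delta$ of $x$, the density lies between $\phi(x)e^{-\delta|x|-\delta^2/2}$ and $\phi(x)e^{\delta|x|}$. The parent of $J$ has length greater than $\delta$ and measure $2\gamma(J)$. Therefore $|J|\geq\frac\delta2e^{-2\delta|x|-\delta^2/2}$, and for a standard normal input,
$$\mathbb E\log\frac{|J|}{\gamma(J)}\leq\tfrac12\log(2\pi e)+2\delta,\qquad \mathbb E\frac1{|J|}\lesssim\frac1\delta.\tag{2}$$

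Take $n=\lfloor m/(3\log m)\rfloor$ and $\delta=m^2\sqrt D\leq1/m$. Apply this procedure to each coordinate, obtaining a box $Q=\prod_iJ_i$. Let $B$ be the ball of radius $r=\sqrt{nD}$. By Rogers and Zong (1997), $Q$ can be covered by
$$N_Q\lesssim n\log n\cdot\operatorname{vol}(Q+B)/\operatorname{vol}(B)$$
translates of $B$. Since $\operatorname{vol}(B)\gtrsim n^{-1/2}(2\pi eD)^{n/2}$, for large $M$ we have
$$\log N_Q\leq\sum_{i=1}^n\log\frac{|J_i|+2r}{\sqrt{2\pi eD}}+O(\log n)\leq m .$$
One further node can thus select the nearest center, giving distortion strictly below $D$. By (2), the rate is at most
$$R+2\delta+2r\,\mathbb E|J|^{-1}+O(\log n/n)=R+O(\ell^2/m).$$
This tree is infinite, but almost every input reaches a leaf. By martingale convergence, truncating it at a large depth keeps the distortion below $D$. ∎

It remains to treat bounded $M$, where the required upper bound on the gap is $O(\min(R,1))$. For $D\geq1-2/\pi$ it follows from (1). For smaller $D$, use the truncated median tree alone with $\delta=\sqrt D$. Its rate is at most $R+O(1)$ by (2).

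## 4 Lower bounds

Fix an $M$-ary tree with rate $\mathsf R$ and distortion at most $D$, and put
$$\Delta=n(\mathsf R-R),\qquad\beta=1/D-1 .$$
A law is *$t$-strongly log-concave* if its density is $e^{-t\|x\|^2/2}$ times a log-concave function. Such a law satisfies the Poincaré inequality $\operatorname{Var}f\leq t^{-1}\mathbb E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

### 4.1 Conditioning on a noisy copy of the input

We use stochastic localization in its Gaussian channel form (El Alaoui and Montanari, 2022). The idea of following the measure and barycenter of a set along such a process appears in Eldan (2015).

For $t\geq1$ let $Y_t=(t-1)X+B_{t-1}$, where $B$ is an independent Brownian motion. Let $\mathcal F_t$ be the filtration of $Y$. Given $\mathcal F_t$ and $X\in C_v$, the input has density proportional to $\mathbf 1_{C_v}(x)\,e^{\langle Y_t,x\rangle-t\|x\|^2/2}$. This is $t$-strongly log-concave because $C_v$ is convex.

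Denote its normalizing constant by $Z_v(t,Y_t)$. Its mean is $\mu_v=\nabla_y\log Z_v$ and its covariance is $A_v=\nabla_y^2\log Z_v$. By the Poincaré inequality,
$$\Xi_v:=I-tA_v\quad\text{satisfies}\quad0\preceq\Xi_v\preceq I .$$
At the root, $\mu=Y_t/t$ and $\Xi=0$.

From now on $w$ is a non-root node and $v$ is its parent. Define
$$s_w(t)=\log(Z_v/Z_w)\geq0,\qquad h_w(t)=t(\mu_w-\mu_v)=-t\nabla_ys_w .$$
Thus $e^{-s_w}$ is the conditional probability of moving from $v$ to $w$. Lemma A.1 gives
$$\frac{\|h_w\|^2}{t}\leq2s_w-\log(1+s_w)\leq2s_w\frac{1+s_w}{2+s_w}.\tag{3}$$
Summing over the children of $v$, the laws of total expectation and total covariance give
$$\sum_we^{-s_w}h_w=0,\qquad\sum_we^{-s_w}\Xi_w=\Xi_v+\frac1t\sum_we^{-s_w}h_wh_w^{\mathsf T}.\tag{4}$$

Let $\mathbb P_w$ and $\mathbb E_w$ denote conditioning on $X\in C_w$. Under $\mathbb P_w$ we have $dY_t=\mu_w\,dt+dW_t$, where the innovation $W$ is an $\mathcal F_t$-Brownian motion. For any node, $\partial_tZ+\frac12\operatorname{tr}\nabla_y^2Z=0$. Itô's formula therefore gives $d\log Z=\langle\mu,dY\rangle-\frac12\|\mu\|^2dt$ and $d\mu=A(dY-\mu\,dt)$. Hence
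$$ds_w=-\frac{\|h_w\|^2}{2t^2}\,dt-\frac1t\langle h_w,dW\rangle,\qquad dh_w=\Xi_vh_w\,\frac{dt}t+(\Xi_v-\Xi_w)\,dW.\tag{5}$$
The matrices are bounded, so $h_w$ has all moments on bounded time intervals. The stochastic integrals below are thus true martingales.

We write $\mathbf S[F]=\sum_w\gamma(C_w)\,\mathbb E_wF_w$ for the expected sum of a quantity along the path of $X$. Set
$$\Psi(t)=\mathbf S[s(t)],\qquad\Gamma(t)=\mathbf S\big[\|h(t)\|^2\big],\qquad\mathcal E(t)=\Psi(t)-\frac n2\log\Big(1+\frac\beta t\Big),\qquad x_t=\frac{\beta}{t+\beta}.$$
Note that $\Psi(1)=H(T)$, so $\mathcal E(1)=H(T)-nR\leq\Delta$.

**Lemma 4.1.** *For all $t\geq1$ we have $0\leq\mathcal E(t)\leq\mathcal E(1)$ and*
$$ntx_t\leq\Gamma(t)\leq2t\Psi(t)\leq n\beta+2t\Delta.\tag{6}$$
*Moreover,*
$$2\Delta\geq\int_1^\infty\mathbb E\|\Xi_T-x_tI\|_F^2\,\frac{dt}t.\tag{7}$$

*Proof.* Take traces in (4) and sum along the tree. This gives $\Gamma/t=\mathbb E\operatorname{tr}\Xi_T$.

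The estimator $(D^{-1}\mathbb E[X\mid T]+Y_t)/(t+\beta)$ of $X$ has mean squared error at most $n/(t+\beta)$. The conditional mean does at least as well, so $\mathbb E\operatorname{tr}A_T\leq n/(t+\beta)$. Equivalently,
$$g(t):=\Gamma(t)/t-nx_t\geq0 .$$
By (5), $\Psi'=-\Gamma/(2t^2)$, which is a form of the identity of Guo et al. (2005). Thus $\mathcal E'=-g/(2t)\leq0$. Also $\lim_{t\to\infty}\mathcal E(t)\geq0$, since $\Psi\geq0$. Together with (3), this proves the bounds on $\mathcal E$ and (6).

By (4), the vectors $h_w$ along the path are orthogonal in $L^2$. Their sum $t\mu_T-Y_t$ therefore has second moment $\Gamma(t)$. Given $T$, this sum has differential $-\Xi_T\,dW$, so $\Gamma'=\mathbb E\|\Xi_T\|_F^2$. Using $(tx_t)'=x_t^2$, we obtain
$$(tg)'=\mathbb E\|\Xi_T\|_F^2-nx_t^2=\mathbb E\|\Xi_T-x_tI\|_F^2+2x_tg .$$
Hence $tg(t)\geq\int_1^t\mathbb E\|\Xi_T(u)-x_uI\|_F^2\,du$. Insert this into $2\Delta\geq\int_1^\infty g(t)\,dt/t$ and exchange the integrals to get (7). ∎

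The next lemma says that $s_w(t)$ cannot decay much faster than $1/t$.

**Lemma 4.2.** *For $1\leq\sigma\leq\tau$ and $z>0$,*
$$\mathbb P_w\big(\tau s_w(\tau)\leq z\big)\leq\exp\Big(1-\frac{s_w(1)}{z+\tau}\Big),\tag{8}$$
$$2\mathcal E(1)\geq\mathbf S\Big[\log\Big(1+\frac\sigma\tau s(\sigma)\Big)\Big]-\frac{n\beta^2}{2\tau^2}.\tag{9}$$

*Proof.* By (3) and (5), the process $ts_w$ has nonnegative drift, and its quadratic variation grows at rate $\|h_w\|^2\leq2ts_w$. Itô's formula then shows that $\exp(-ts_w/(z+\tau-t))$ is a supermartingale on $[1,\tau]$. Markov's inequality gives (8).

For $t\leq\tau$, the drift of $\log(1+ts_w/\tau)$ is
$$\frac1{\tau+ts_w}\left[s_w-\frac{\|h_w\|^2}{2t}\Big(1+\frac1{\tau/t+s_w}\Big)\right],$$
which is nonnegative by (3). Using (3) again, and then Lemma 4.1,
$$\mathbf S\Big[\log\Big(1+\frac\sigma\tau s(\sigma)\Big)\Big]\leq\mathbf S[\log(1+s(\tau))]\leq2\Psi(\tau)-\frac{\Gamma(\tau)}\tau\leq2\mathcal E(1)+n\Big[\log\Big(1+\frac\beta\tau\Big)-x_\tau\Big].$$
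Finally, $\log(1+y)-y/(1+y)\leq y^2/2$ for $y\geq0$. ∎

### 4.2 The sharp bound at fixed distortion

**Theorem 4.3.** *For fixed $D$, we have $R_M(D)-R\geq(\frac12-o(1))R\ell/m$ as $M\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/16)$. In this proof, implicit constants and $o(1)$ terms may depend on $D$ and $\varepsilon$, but not on $n$ or the tree. Put $k=nR/m$. It suffices to show
$$2\Delta\geq(1-16\varepsilon-o(1))\,k\log m,\tag{10}$$
so we may assume $\Delta\leq k\log m$. We use three times,
$$t_0=m^{4\varepsilon},\qquad t_1=m^{1-12\varepsilon},\qquad\tau=m^{1-4\varepsilon}.$$
The plan is to show that the expectation in (7) is at least about $k$ for most $t\in[t_0,t_1]$.

**Step 1: about $k$ decisions remain uncertain.** Apply (9) at the times $1$ and $m^{1-\varepsilon}$. This gives $\mathbf S[\log(1+s(1)/m^{1-\varepsilon})]=O(k\log m)$. So the nodes with $s_w(1)\leq m^{1-\varepsilon}$ contribute $o(km)$ to $H(T)=\mathbf S[s(1)]$.

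Next, let $p_w=e^{-s_w(1)}$. Since $p_w(s_w(1)-m)_+\leq1/M$,
$$\mathbf S[(s(1)-m)_+]\leq\sum_{v\text{ internal}}\gamma(C_v)\frac{M_v}M\lesssim\sum_{v\text{ internal}}\gamma(C_v)\frac{\log M_v}m=O(k).$$
As $H(T)\geq km$, it follows that $\mathbf S[\mathbf 1\{s(1)>m^{1-\varepsilon}\}]\geq(1-o(1))k$. Now (8), with $z=m^{1-2\varepsilon}$, gives
$$\mathbf S\big[\mathbf 1\{ts(t)>m^{1-2\varepsilon}\}\big]\geq(1-o(1))\,k\qquad\text{uniformly for }t\leq t_1.\tag{11}$$

**Step 2: the vectors $h_w$ barely move.** Put $\omega=m^{1-4\varepsilon}\log m$. By (6), both $\Gamma(t)$ and $2t\Psi(t)$ equal $n\beta+O(k\omega)$ for $t\in[t_0,\tau]$. In particular, on this interval,
$$\mathbf S\big[2ts-\|h\|^2\big]=O(k\omega),\qquad\text{and}\qquad\Psi(\tau)=O(km^{4\varepsilon}).\tag{12}$$
By (5) and Itô's formula,
$$\int_{t_0}^\tau\mathbf S\Big[\frac2t\langle h_w,\Xi_vh_w\rangle+\|\Xi_v-\Xi_w\|_F^2\Big]\,dt=\Gamma(\tau)-\Gamma(t_0)=O(k\omega).\tag{13}$$
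Both terms in the integrand are nonnegative. The second controls the martingale part of $h_w$. The first controls its drift, by Cauchy–Schwarz and $\Xi_v^2\preceq\Xi_v$, at the cost of a factor $\log(\tau/t_0)$. Therefore
$$\mathbf S\big[\|h(\tau)-h(t)\|^2\big]=O(k\omega\log m),\qquad t\in[t_0,\tau].\tag{14}$$

**Step 3: the conditional law is thin along $h_w$.** Fix $t\in[t_0,t_1]$, and condition on $\mathcal F_t$ and $X\in C_w$. Define
$$V_w=\mathbb E_w\big[\|h_w(\tau)-h_w(t)\|^2\mid\mathcal F_t\big],\qquad\bar s_w=\mathbb E_w[s_w(\tau)\mid\mathcal F_t].$$
We have $Y_\tau=Y_t+(\tau-t)X+\sqrt{\tau-t}\,G$, with $G$ an independent standard Gaussian vector. The pair $(\sqrt t\,X,G)$ is $1$-strongly log-concave. Hence, for smooth $f$,
$$\operatorname{Var}f(Y_\tau)\leq\Big(\frac{(\tau-t)^2}t+\tau-t\Big)\mathbb E\|\nabla f(Y_\tau)\|^2\leq\frac{\tau^2}t\,\mathbb E\|\nabla f(Y_\tau)\|^2 .$$
Take $f(y)=s_w(\tau,y)+\langle h_w(t),y\rangle/\tau$. Then $\nabla f(Y_\tau)=(h_w(t)-h_w(\tau))/\tau$, so $\operatorname{Var}f(Y_\tau)\leq V_w/t$.

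Let $\Lambda=\langle h_w(t),Y_\tau\rangle/\tau=f(Y_\tau)-s_w(\tau)$. Since $s_w\geq0$,
$$\mathbb E|\Lambda-\mathbb E\Lambda|\leq\sqrt{V_w/t}+2\bar s_w .$$
The variable $\Lambda$ is log-concave, so its standard deviation is at most an absolute constant times the left side. For large $M$ we have $t\leq\tau/2$, and so $\operatorname{Var}\Lambda\geq\frac14\langle h_w,A_wh_w\rangle$. We conclude that, at time $t$,
$$\langle h_w,(I-\Xi_w)h_w\rangle\lesssim V_w+t\bar s_w^{\,2}.\tag{15}$$

Call $w$ *good at time $t$* if $ts_w>m^{1-2\varepsilon}$ and each of the nonnegative quantities
$$2ts_w-\|h_w\|^2,\qquad\langle h_w,\Xi_vh_w\rangle,\qquad V_w,\qquad t\bar s_w^{\,2}$$
is at most $m^{1-3\varepsilon}$. The last condition can fail only if $\bar s_w>m^{9\varepsilon/2}$, and $\mathbf S[\bar s]=\Psi(\tau)$. So (11)–(14) and Markov's inequality give
$$\int_{t_0}^{t_1}\mathbf S[\mathbf 1\{\text{good at time }t\}]\,\frac{dt}t\geq(1-16\varepsilon-o(1))\,k\log m.\tag{16}$$
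A good node has $\|h_w\|^2\geq m^{1-2\varepsilon}$. By (15), the unit vector $u=h_w/\|h_w\|$ then satisfies
$$\langle u,\Xi_vu\rangle\leq m^{-\varepsilon},\qquad\langle u,\Xi_wu\rangle\geq1-O(m^{-\varepsilon}).\tag{17}$$

**Step 4: the thin directions accumulate.** Let $\Pi_v$ be the positive part of the symmetric matrix $\Xi_v-x_tI$. Thus $\Xi_v-x_tI\preceq\Pi_v\preceq\Xi_v$. By (4), summing over the children of $v$,
$$\sum_we^{-s_w}\operatorname{tr}(\Pi_v\Pi_w)\geq\operatorname{tr}\big(\Pi_v(\Xi_v-x_tI)\big)=\|\Pi_v\|_F^2 .$$
Expanding the square, we get
$$\sum_we^{-s_w}\|\Pi_w\|_F^2-\|\Pi_v\|_F^2\geq\sum_we^{-s_w}\|\Pi_w-\Pi_v\|_F^2 .$$
This telescopes along the tree, giving
$$\mathbb E\|\Xi_T-x_tI\|_F^2\geq\mathbb E\|\Pi_T\|_F^2\geq\mathbf S\big[\|\Pi_w-\Pi_v\|_F^2\big].$$
For a good node, (17) and $x_t\leq\beta/t_0$ give
$$\|\Pi_w-\Pi_v\|_F\geq\langle u,\Xi_wu\rangle-x_t-\langle u,\Xi_vu\rangle\geq1-o(1).$$
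Now (7) and (16) imply (10). ∎

### 4.3 The global bound

At high rate, most decisions are irrelevant to the final scale. We therefore apply (9) from a later starting time $\sigma$, which requires control of the upper tail of $s_w(\sigma)$.

**Theorem 4.4.** *For all $M\geq2$ and $D\in(0,1)$, we have $R_M(D)-R\gtrsim(\ell/m)\min(R,\ell)$.*

*Proof.* Let $\chi(y)=y\log y-y+1\geq0$, and recall that $p_w=\gamma(C_w)/\gamma(C_v)$. Then $\Delta=U+\mathcal E(1)$, where
$$U=n\mathsf R-H(T)=\sum_w\gamma(C_v)\frac{\chi(M_vp_w)}{M_v}.$$
We claim that, for every $\sigma\geq1$,
$$\Psi(\sigma)\leq28\,\mathbf S[\min(s(\sigma),m)]+7U.\tag{18}$$

Suppose $p_w<M^{-2}$. Then $\chi(M_vp_w)\geq\chi(1/2)>1/7$. Since $\mathbb E_ws_w$ is nonincreasing in time,
$$p_w\,\mathbb E_ws_w(\sigma)\leq p_w\log(1/p_w)\leq\sqrt{p_w}\leq7\chi(M_vp_w)/M_v .$$
These nodes contribute at most $7U$ to $\Psi(\sigma)$.

Suppose instead that $p_w\geq M^{-2}$. For $\sigma>1$, let $f$ and $q$ be the densities of $Y_\sigma$ restricted to the events $X\in C_w$ and $X\in C_v$. They are positive, smooth and log-concave, and $s_w=\log(q/f)$. Lemma A.2 with $L=2m$ gives $\mathbb E_ws_w\leq28\,\mathbb E_w\min(s_w,m)$. For $\sigma=1$ the same bound holds because $s_w(1)\leq2m$. This proves (18).

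Let $0<y\leq\beta$ and $0<\theta\leq1$, and put $\kappa=\log(1+\theta m)/m\leq1$. By concavity, $\log(1+\theta s)\geq\kappa\min(s,m)$. Use (9) with $\sigma=\beta/y$ and $\tau=\sigma/\theta$, then (18), and then $\mathcal E(\sigma)\geq0$:
$$\frac{2\Delta}n\geq\frac{\kappa\Psi(\sigma)}{28n}-\frac{\theta^2y^2}2\geq\frac\kappa{56}\log(1+y)-\frac{\theta^2y^2}2 .$$

Choose $y=\min(\beta,m^{1/8})$ and $\theta=c_0m^{-3/4}$, with $c_0\leq1/2$. Then $\kappa\geq c_0\ell/(4m)$. Also $y^2\leq(1+y)^2\log(1+y)$, so
$$\theta^2y^2\lesssim c_0^2\,m^{-5/4}\log(1+y)\lesssim c_0^2\,\frac\ell m\log(1+y).$$
For a small absolute constant $c_0$, we obtain $\Delta/n\gtrsim(\ell/m)\log(1+y)$. Finally, $\log(1+y)\geq\min(2R,\ell/8)$. ∎

**Remark 4.5.** The following heuristic explains both parts of Theorem 2.2. A standard Gaussian conditioned on a halfspace of measure $1/M$ has variance about $1/(2m)$ along the normal. If only constant distortion is required, this precision wastes about $\ell/2$ of the $m$ nats spent on the decision. If $r$ further nats per coordinate follow, the final resolution is finer and the waste falls to $(\ell/2-r)_+$. This suggests a total gap of
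$$\frac1m\int_0^R(\ell/2-r)_+\,dr.\tag{19}$$

## 5 Open problems and future directions

1. Is (19) asymptotically exact, uniformly in $D$? Theorem 2.2 proves this for fixed $D$, and gives only the order in general. The predicted high-resolution gap is $\ell^2/(8m)$.
2. Our bounds do not determine the term of order $1/\log M$. This term might distinguish high-dimensional trees from products of short codes.
3. Beam search keeps several paths alive, and its cells need not be convex. How does the gap depend on the width of the beam?
4. Log-concavity is preserved along the tree for every log-concave source. Does the constant $1/2$ persist for smooth non-Gaussian sources?

## A Lemmas required in the proofs

**Lemma A.1.** *Let $X$ be $t$-strongly log-concave, and let $A$ be an event of probability $e^{-s}$. Then*
$$t\,\|\mathbb E[X\mid A]-\mathbb EX\|^2\leq F(s):=2s-\log(1+s)\leq2s\frac{1+s}{2+s}.$$

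*Proof.* The second inequality is equivalent to $\log(1+s)\geq2s/(2+s)$. For the first, we may assume $a=e^{-s}<1$.

Fix a unit vector $u$ and put $\xi=\sqrt t\,\langle u,X-\mathbb EX\rangle$. By Hargé (2004), $\mathbb E\psi(\xi)\leq\mathbb E\psi(G)$ for every convex $\psi$, where $G$ is standard normal. Choose $z$ with $\mathbb P(G>z)=a$. Then
$$\mathbb E[\xi\mathbf 1_A]\leq az+\mathbb E(\xi-z)_+\leq az+\mathbb E(G-z)_+=\phi(z)=:I(a).$$
It remains to show $I(a)\leq J(a):=a\sqrt{F(\log(1/a))}$.

Both functions are positive on $(0,1)$ and vanish at the endpoints, and $II''=-1$. With $r=1/(1+s)$, differentiation gives
$$JJ''=-1+\frac{r+r^2}2-\frac{(2-r)^2}{4F}.$$
The second inequality of the lemma implies $2F\cdot(r+r^2)\leq4(1-r)\leq(2-r)^2$. Hence $JJ''\leq-1$. At a positive maximum of $I-J$ we would have $-1/I=I''\leq J''\leq-1/J$. This forces $I\leq J$ there, a contradiction. ∎

**Lemma A.2.** *Let $0<f\leq q$ be continuous, integrable, log-concave functions on $\mathbb R^n$, with $\int q\leq e^L\int f$ for some $L\geq1$. Then $s=\log(q/f)$ satisfies*
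$$\int fs\leq14\int f\min(s,L).$$

*Proof.* We use the localization lemma of Lovász and Simonovits (1993). If two continuous integrable functions on $\mathbb R^n$ have positive integrals, then both have positive integrals along some segment, with weight $\lambda^{n-1}$ for a nonnegative affine function $\lambda$.

Suppose the claim fails, and apply this to $e^{2L}f-q$ and $f\cdot(s-14\min(s,L))$. Absorb the weight into $f$ and $q$. We obtain continuous log-concave functions $f\leq q$ on a compact interval that violate the conclusion and satisfy $\int q\leq e^{2L}\int f$. Rescale so that $\int f=\max f=1$. Probabilities and expectations below refer to the density $f$.

Let $y(u)$ be the $u$-quantile of $f$. The function $\varphi(u)=f(y(u))$ has derivative $(\log f)'(y(u))$, so it is concave. In particular, $\varphi(u)\geq\min(u,1-u)$.

We first bound $q_*=\max q\geq1$. The interval $[y(1/4),y(3/4)]$ has length at least $1/2$, and $q\geq1/4$ on it. One of its points is at distance at least $1/4$ from a maximizer of $q$. By log-concavity, $q\geq\sqrt{q_*}/2$ on an interval of length $1/8$. Thus $q_*\leq256e^{4L}$, and
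$$K:=1+\log(2q_*)\leq4L+8 .$$

Suppose $u\leq1/2$ and $s(y(u))>K+r$, where $r\geq1$. Then $u\leq\varphi(u)\leq q_*e^{-K-r}<e^{-r}/2$. For $u'\in[u,e^ru]$, concavity of $\varphi$ and unimodality of $q$ give
$$\varphi(u')\leq e^r\varphi(u),\qquad q(y(u'))\geq\min\big(q(y(u)),\tfrac12\big)\geq\frac{q(y(u))}{2q_*}.$$
So $s(y(u'))>1$ on this whole interval, and $u(e^r-1)\leq\mathbb P(s>1)$. The same argument applies to quantiles above $1/2$. Therefore
$$\mathbb P(s>K+r)\leq\frac{2\,\mathbb P(s>1)}{e^r-1}.$$
Since $\int_1^\infty2(e^r-1)^{-1}dr<1$ and $K+1\leq13L$, we conclude that
$$\mathbb Es\leq\mathbb E\min(s,13L)+\mathbb P(s>1)\leq14\,\mathbb E\min(s,L).$$
This is a contradiction. ∎
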